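# Fitting Ultrametrics under any $\ell_p$ Objective without Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $\ell_p$-ultrametric fitting problem asks for an ultrametric $U$ minimizing $\|U-X\|_p$, where $X$ is a given table of pairwise distances. Charikar and Gao recently obtained an $O(p)$-approximation for every $p>1$ by rounding a linear program. We give a shorter, self-contained proof of their theorem that uses no linear program.

The algorithm makes two greedy passes. The first widens each input distance to an interval until no cycle of length three or four is in conflict. The second sweeps a threshold upward, and merges two clusters once $17/18$ of the intervals between them lie below it. The analysis consists of a charging argument, a counting lemma, and one use of Hölder's inequality.

## 1 Introduction

An ultrametric records a hierarchical clustering: the distance between two points is the height at which they first share a cluster. Formally, $U:\binom{[n]}2\to\mathbb R_{>0}$ is an *ultrametric* if all distinct $i,j,k$ satisfy

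$$U(ij)\le\max\{U(ik),U(kj)\}.$$

Measured distances rarely satisfy this inequality. In $\ell_p$-Ultrametric Fitting, the input is an arbitrary $X:\binom{[n]}2\to\mathbb R_{>0}$, and we seek an ultrametric $U$ minimizing

$$\|U-X\|_p=\Big(\sum_{i<j}|U(ij)-X(ij)|^p\Big)^{1/p}.$$

The case $p=\infty$ can be solved exactly [FKW95]. For finite $p$, Ailon and Charikar [AC11] achieved the ratio $O((\log n\log\log n)^{1/p})$. Constant ratios came first for $p=1$ [CDK+24; AKLL25], and then for every fixed $p$ with the $O(p)$-approximation of Charikar and Gao [CG26]. All of these approximation guarantees come from rounding a linear program. We prove the theorem of Charikar and Gao by an elementary route.

**Theorem 1.** *For every $1\le p<\infty$, $\ell_p$-Ultrametric Fitting has a deterministic polynomial-time $O(p)$-approximation. Given the $p$-th powers of the differences between input distances, the algorithm uses $O(n^4)$ arithmetic operations and has ratio at most $144\cdot4^{1/p}\cdot p$.*

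The proof invokes no earlier result on clustering or fitting. As in [CG26], the theorem carries over to tree metrics, because an $\alpha$-approximation for ultrametrics yields an $O(\alpha)$-approximation for tree metrics in the same norm [ABF+99; CDK+24].

**Corollary 2.** *For every $1\le p<\infty$, $\ell_p$-Tree Fitting has a polynomial-time $O(p)$-approximation.*

### 1.1 Technical overview

**The proof of Charikar and Gao.** They restrict the output to the input values and solve an LP that has one pseudometric for each value. They round it by average linkage. Their key lemma is an approximate reverse Jensen inequality. It follows from two applications of a statement about Lipschitz functions, which they prove by interpolating between the two children of a cluster. Two separate telescoping computations then bound the upward and downward errors.

**Our algorithm.** We replace the LP solution by one number per pair: the radius $r(e)$ of an interval around $X(e)$. We require only that no cycle of length three or four has one interval strictly above all its others. This is a covering problem with at most four variables per constraint, so the textbook greedy method finds radii with $\|r\|_p=O(\mathrm{OPT})$. We then merge clusters bottom-up, looking only at the right endpoints of the intervals.

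**Ingredients of the analysis.** Given a threshold, label each pair $+$, $-$ or $?$ according to whether its interval lies below, above or across the threshold. The central fact is that *between two clusters, $?$ is never strictly the rarest label*. In a smallest counterexample, four random points would form a forbidden cycle with positive probability.

It follows that, for each $s>0$, the intervals farther than $s$ from their output value are at most $35$ times as numerous as those containing a point at distance exactly $s$ from it. Integrating over $s$ gives $\|U-X\|_p\le72p\,\|r\|_p$, and handles both directions of error at once.

### 1.2 Further related work

**Fitting ultrametrics.** The closest work is [CG26], and we take three ideas from it. These are merging bottom-up by an aggregate test, using induction over the merges, and accounting for the error one merge biclique at a time. Our Lemmas 7 and 9 are discrete counterparts of their Lemmas 11 and 14.

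Interval constraints on ultrametrics appear in the sandwich problem of Farach, Kannan and Warnow [FKW95]. Yim and Gilbert [YG23] merge densely connected clusters to bound the $\ell_1$ error by the sum of all triangle violations; see also [Yim26]. Tan and Teske [TT26] complete a locally consistent partial ultrametric while changing few entries, which resembles an $\ell_0$ version of our Lemma 8.

**Covering before clustering.** For Correlation Clustering, Veldt [Vel22] first covers the bad triangles and then turns the cover into a clustering; see also [AT26]. We follow this plan for a whole hierarchy. Our first pass is the pricing method of Bar-Yehuda and Even [BE81], whose extension to variables with many values is due to Koufogiannakis and Young [KY13].

**Distribution inequalities.** Our last step integrates an inequality between level sets and absorbs one term. This is the standard device behind good-$\lambda$ inequalities [BG70].

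### 1.3 Discussion

The new proof drops the LP, the reduction to input values, the Lipschitz and interpolation arguments, and both telescoping computations. Its only added component is the charging argument of Lemma 5.

The price is a larger absolute constant. The ratio proved in [CG26] is about $50p$ for large $p$, against about $144p$ here. We also do not recover their separate ratio of $12.091$ for $p=1$.

## 2 Preliminaries

We call the elements of $\binom{[n]}2$ *edges*. For disjoint nonempty $A,B\subseteq[n]$, the *biclique* $A\times B$ is the set of edges with one end in each. A *short cycle* is the edge set of a cycle of length three or four.

**Intervals.** Given radii $r:\binom{[n]}2\to\mathbb R_{\ge0}$, write

$$a(e)=X(e)-r(e),\qquad b(e)=X(e)+r(e),\qquad I(e)=[a(e),b(e)].$$

**Definition 3.** A short cycle $C$ is a *conflict* if some $e\in C$ satisfies $a(e)>b(f)$ for all $f\in C\setminus\{e\}$. The radii are *consistent* if there is no conflict.

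**Definition 4.** At *level* $t\in\mathbb R$, an edge $e$ has label $+$ if $b(e)\le t$, label $-$ if $a(e)>t$, and label $?$ otherwise. For a set $S$ of edges, $N^+_t(S)$, $N^-_t(S)$ and $N^?_t(S)$ count the three labels in $S$. The set $S$ is *$t$-dense* if $N^+_t(S)\ge\frac{17}{18}|S|$.

At any level, a short cycle with one $-$ edge and all other edges $+$ is a conflict.

**Demands.** The *demand* of an edge $e$ in a short cycle $C$ is how far $X(e)$ must move to tie with the longest other edge:

$$d_C(e)=\Big|X(e)-\max_{f\in C\setminus\{e\}}X(f)\Big|.$$

If $e$ maximizes $X$ on $C$, then

$$d_C(f)=X(e)-X(f)\ \text{ for all }f\in C\setminus\{e\},\qquad d_C(e)=\min_{f\in C\setminus\{e\}}d_C(f).\tag{1}$$

## 3 Algorithm

We run the following two procedures in order.

> **Algorithm 1 (Widen).** Give every edge a radius $r(e)=0$ and a budget $y(e)=0$. For each short cycle $C$, in any order:
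>
> 1. Add the same amount $\lambda_C$ to the budgets of all edges of $C$. Here $\lambda_C\ge0$ is the least amount after which some $e\in C$ has $y(e)\ge d_C(e)^p$.
> 2. For one such $e$, set $r(e)\leftarrow\max\{r(e),d_C(e)\}$.
>
> Output $r$.

> **Algorithm 2 (Merge).** Start with singleton clusters. For each value $h$ of $b=X+r$, in increasing order:
>
> - While two current clusters $A,B$ span an $h$-dense biclique, replace them by $A\cup B$ and set $U(e)=h$ for all $e\in A\times B$.
>
> Output $U$.

We call $A\times B$ a *merge biclique* of *height* $h$. For $t\in\mathbb R$, let $\mathcal C_t$ be the partition reached after all merges of height at most $t$.

At the largest value of $b$ every edge is $+$, so a single cluster remains. Hence the merge bicliques partition the edges, and $U$ is defined and positive everywhere. Moreover, $U(ij)\le t$ exactly when $i$ and $j$ share a member of $\mathcal C_t$. Sharing a member is transitive, so $U$ is an ultrametric.

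## 4 Analysis

### 4.1 The cost of widening

**Lemma 5.** *Algorithm 1 outputs consistent radii, and $\|r\|_p\le2\cdot4^{1/p}\,\|U^*-X\|_p$ for every ultrametric $U^*$.*

*Proof.* Suppose that $C$ is a conflict at the end. Then some $e\in C$ has $r(e)+r(f)<X(e)-X(f)$ for all $f\in C\setminus\{e\}$. By (1), every edge of $C$ has radius below its demand. This is impossible, since one of these demands was met when $C$ was processed, and radii never decrease.

For the cost, put $z=|U^*-X|$. Let $C$ be any short cycle, and let $e$ maximize $X$ on $C$. The ultrametric inequality along the path $C\setminus\{e\}$ gives an edge $f\in C\setminus\{e\}$ with $U^*(f)\ge U^*(e)$. By (1),

$$d_C(e)\le d_C(f)=X(e)-X(f)\le z(e)+z(f).$$

So some $g\in\{e,f\}$ has $d_C(g)\le2z(g)$. Charge $\lambda_C$ to $g$.

If $\lambda_C>0$, its minimality gives $y(g)\le d_C(g)^p\le(2z(g))^p$ just after $C$ is processed. Every charge to $g$ is also added to $y(g)$, so the total charge to $g$ is at most $(2z(g))^p$. Finally, $r^p\le y$ holds throughout, and each cycle raises at most four budgets. Therefore

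$$\|r\|_p^p\le\sum_e y(e)\le4\sum_C\lambda_C\le4\cdot2^p\,\|z\|_p^p.\qquad\square$$

### 4.2 A counting lemma

In this subsection and the next, Algorithm 2 is run on arbitrary consistent radii. A *$t$-cluster* is a singleton or a set created by a merge of height at most $t$.

**Claim 6.** *The following hold for every $t\in\mathbb R$.*

*(a) Every merge biclique of height at most $t$ is $t$-dense. So is the set of edges inside any $t$-cluster.*

*(b) No two members of $\mathcal C_t$ span a $t$-dense biclique.*

*Proof.* (a) A $+$ edge stays $+$ as the level rises. The edges inside a $t$-cluster are partitioned by merge bicliques of height at most $t$.

(b) If $t<\min b$, there are no $+$ edges. Otherwise, the $+$ edges are the same as at the last value $h\le t$ processed by the algorithm, where the while loop ran to completion. $\square$

**Lemma 7.** *Any two disjoint $t$-clusters $A,B$ satisfy*

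$$N^?_t(A\times B)\ge\min\{N^+_t(A\times B),\,N^-_t(A\times B)\}.$$

*Proof.* We fix $t$, omit it from the counts, and use induction on $|A|+|B|$. For two singletons the right side is $0$. Otherwise, by symmetry, $A$ was created by merging two $t$-clusters $A_1$ and $A_2$.

By induction, each of $A_1\times B$ and $A_2\times B$ satisfies $N^?\ge N^+$ or $N^?\ge N^-$. If one of these inequalities holds for both bicliques, we add its two instances and are done. If not, then after possibly swapping $A_1$ and $A_2$,

$$N^+>N^?\ge N^-\ \text{ on }A_1\times B,\qquad N^->N^?\ge N^+\ \text{ on }A_2\times B.$$

Thus more than a third of $A_1\times B$ is $+$, and more than a third of $A_2\times B$ is $-$. Choose $i\in A_1$, $i'\in A_2$ and $j,j'\in B$ independently and uniformly. Then:

- with probability greater than $1/9$, the edge $ij$ is $+$ and the edge $i'j'$ is $-$;
- with probability at most $1/18$, the edge $ii'$ is not $+$, by Claim 6(a);
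- with probability at most $1/18$, we have $j\ne j'$ and the edge $jj'$ is not $+$, again by Claim 6(a).

Some outcome lies in the first event and in neither of the other two. For this outcome, $i',i,j,j'$ is a path of $+$ edges, where the last step is omitted if $j=j'$. The $-$ edge $i'j'$ closes this path into a conflict, which contradicts consistency. $\square$

### 4.3 The $O(p)$-approximation

It remains to bound the error of the output in terms of the radii.

**Lemma 8.** *For consistent radii $r$, the output of Algorithm 2 satisfies $\|U-X\|_p\le72p\,\|r\|_p$.*

We first count, within one merge biclique, the labels that disagree with the output.

**Lemma 9.** *Let $R=A\times B$ be a merge biclique of height $h$.*

*(a) If $t\ge h$, then $N^-_t(R)\le N^?_t(R)$.*

*(b) If $t<h$, then $N^+_t(R)\le34\,N^?_t(R)$.*

*Proof.* (a) The sets $A,B$ are $t$-clusters. Since $R$ is $t$-dense, $N^+_t(R)>N^?_t(R)$. Lemma 7 therefore forces $N^-_t(R)\le N^?_t(R)$.

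(b) Both $A$ and $B$ are unions of members of $\mathcal C_t$. So it suffices to prove the bound for a biclique between two members of $\mathcal C_t$. By Lemma 7, such a biclique has $N^+_t\le N^?_t$ or $N^-_t\le N^?_t$. In the first case we are done. In the second, Claim 6(b) gives $N^+_t<17(N^?_t+N^-_t)\le34N^?_t$. $\square$

*Proof of Lemma 8.* Let $u(e)$ and $v(e)$ be the least and the greatest distance from $U(e)$ to a point of $I(e)$. Then $|U-X|\le v$ and $0\le v-u\le2r$.

Fix $s>0$, a merge biclique $R$ of height $h$, and an edge $e\in R$, so that $U(e)=h$.

- If $u(e)>s$, then $I(e)$ misses $[h-s,h+s]$. So $e$ is $+$ at level $h-s$ or $-$ at level $h+s$.
- If $e$ is $?$ at level $h-s$ or at level $h+s$, then $I(e)$ contains that level. So $u(e)\le s\le v(e)$.

Combining these two observations with Lemma 9 gives

$$\begin{aligned}
\#\{e\in R:u(e)>s\}&\le N^+_{h-s}(R)+N^-_{h+s}(R)\\
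&\le34\,N^?_{h-s}(R)+N^?_{h+s}(R)\\
&\le35\cdot\#\{e\in R:u(e)\le s\le v(e)\}.
\end{aligned}$$

Sum over the merge bicliques, multiply by $ps^{p-1}$, and integrate over $s>0$. The result is

$$\sum_e u(e)^p\le35\sum_e\big(v(e)^p-u(e)^p\big).$$

Now add $\sum_e(v(e)^p-u(e)^p)$ to both sides. Using $v^p-u^p\le pv^{p-1}(v-u)$ and then Hölder's inequality, we get

$$\|v\|_p^p\le36\sum_e\big(v(e)^p-u(e)^p\big)\le72p\sum_e v(e)^{p-1}r(e)\le72p\,\|v\|_p^{p-1}\|r\|_p.$$

Hence $\|U-X\|_p\le\|v\|_p\le72p\,\|r\|_p$. $\square$

*Proof of Theorem 1.* By Lemmas 5 and 8, every ultrametric $U^*$ satisfies

$$\|U-X\|_p\le72p\,\|r\|_p\le144\cdot4^{1/p}\cdot p\cdot\|U^*-X\|_p.$$

Algorithm 1 spends $O(1)$ operations on each of the $O(n^4)$ short cycles. Algorithm 2 searches for a dense pair once per value of $b$ and once more after each merge. This makes $O(n^2)$ searches, each taking $O(n^2)$ operations.

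On rational input, the only numbers that may be irrational are the powers $d_C(e)^p$ and the budgets formed from them. For a finite-precision implementation, replace each power in Step 1 by a dyadic rational between $d_C(e)^p$ and $2d_C(e)^p$. In Lemma 5, consistency and $r^p\le y$ still hold, and the bound on the total charge to each edge doubles. The ratio grows by a factor of at most $2^{1/p}$, so it remains $O(p)$. $\square$

## 5 A Barrier to Improving the Analysis

This section is not needed for Theorem 1. It shows that no merging rule can avoid the linear dependence on $p$ in Lemma 8. The instance is the familiar logarithmic line, which also shows that the logarithmic loss in Gromov's tree approximation [Gro87] is necessary.

**Proposition 10.** *For every integer $p\ge1$, there are an input $X$ and consistent radii $r\ne0$ such that every ultrametric $U$ has $\|U-X\|_p\ge\frac p8\|r\|_p$.*

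*Proof.* Take $n=2^p+1$, $X(ij)=1+\log_2|i-j|$ and $r\equiv1$. In a short cycle, the span $|i-j|$ of any edge is at most three times the largest span of the other edges. Since $\log_23<2$, there is no conflict. Also, $\|r\|_p=\binom n2^{1/p}\le4$.

For any ultrametric $U$, some $i$ has $U(\{1,n\})\le U(\{i,i+1\})$. But $X(\{1,n\})-X(\{i,i+1\})=p$, so one of these two edges has error at least $p/2$. $\square$

This limits only the comparison with $\|r\|_p$ for arbitrary consistent radii. It does not rule out an approximation ratio independent of $p$.
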